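\documentclass{article}
\usepackage{natbib,fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\pto}{\stackrel{(p)}{\to}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\Lbag}{\mathcal{L}_{\rm bag}}
\newcommand{\Lins}{\mathcal{L}_{\rm ins}}
\newcommand{\Lint}{\mathcal{L}_{\rm int}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}

\title{Learning from Aggregate Responses:\\ A Short Proof of the Bias and Variance Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When responses are released only as averages over bags of samples, a model can be fitted with a bag-level loss, an instance-level loss, or a mixture of the two. Javanmard, Chen, Mirrokni, Badanidiyuru and Fu found the limiting bias and variance of the resulting linear estimator when the sample size is proportional to the dimension. Their proof applies the convex Gaussian min-max theorem twice. We give a short elementary proof of the same theorem. The estimator is a weighted least squares fit, and the Sherman--Morrison formula together with one trace identity determines how strongly each response influences it. Both the bias and the variance are read off from these influences. The only probabilistic inputs are a fourth-moment inequality and a crude bound on singular values, and we prove both.
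\end{abstract}

\section{Introduction}

A data holder who wants to protect individual responses may reveal only their averages over small groups. The learner must then decide how to compare individual predictions with these averages. \citet{javanmard2024} determined the exact effect of this decision on the risk of high-dimensional linear regression. The purpose of this paper is to give a simpler proof of their result.

In their setting, $y=X\theta_0+w$, where $X\in\R^{n\times d}$ has independent rows $x_i\sim N(0,I_d)$. The noise $w$ is independent of $X$ and has i.i.d.\ entries of mean zero and variance $\sigma^2$. The samples are split into $m=n/k$ bags $B_1,\dots,B_m$ of size $k$. The learner sees $X$ and the mean response $\bar y_\ell$ of each bag, and may use either of two losses:
\begin{itemize}
\item {\bf Bag-level loss:} the mean prediction in a bag is compared with its mean response,
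\[
\Lbag(\theta)=\frac1m\sum_{\ell=1}^m\Big(\bar y_\ell-\frac1k\sum_{i\in B_\ell}x_i^\top\theta\Big)^2 .
\]
\item {\bf Instance-level loss:} every prediction is compared with the mean response of its bag,
\[
\Lins(\theta)=\frac1n\sum_{\ell=1}^m\sum_{i\in B_\ell}(\bar y_\ell-x_i^\top\theta)^2 .
\]
\end{itemize}
For $\rho\in[0,1]$, the interpolating estimator $\hth$ minimizes $\Lint=(1-\rho)\Lbag+\rho\Lins$. For given bags, its prediction risk conditional on $X$ is the sum of
\[
\Bias(\hth)=\|\E[\hth\,|\,X]-\theta_0\|^2\qquad\text{and}\qquad \Var(\hth)=\tr\Cov(\hth\,|\,X).
\]

\subsection{Summary of contributions and organization}
\begin{enumerate}
\item[$(i)$] We prove the main theorem of \citet[Theorem 2.5]{javanmard2024}, restated here as Theorem~\ref{thm:main}, under the same assumptions and for every $\rho$ and $k$. We use no Gaussian comparison inequality and no limit theorem for eigenvalue distributions.
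\item[$(ii)$] We derive both halves of the theorem from a single estimate, Lemma~\ref{lem:key}. This also shows that the separate fixed point equations for the bias and the variance describe the same two leverage scores.
\end{enumerate}
Section~\ref{sec:main} gives the idea and the statement, and Section~\ref{sec:disc} compares the proof with earlier ones. The complete proof is in Appendices~\ref{app:wls}--\ref{app:lemmas}.

\subsection{Related work}

\noindent{\bf Gaussian comparison methods.}
The only proof of the whole theorem that we know of is the original one, which rests on the convex Gaussian min-max theorem (CGMT) of \citet{thrampoulidis2015}. We keep two of its preliminary ideas: separating the bag means from their orthogonal complement, and using rotation invariance to single out one feature in the bias. We use none of its lemmas.

\medskip
\noindent{\bf Spectral methods.}
After a rotation, the problem becomes one of pooling two Gaussian samples with different regression vectors. \citet{yang2025} obtain the limit of a bias of this form, with convergence rates, through the free additive convolution of Marchenko--Pastur laws. \citet{elkaroui2010,elkaroui2013a} studies the inverse and the squared inverse of a weighted Gaussian covariance matrix in connection with portfolio risk. In particular, the limits of the two traces in our proof of Lemma~\ref{lem:key} are not new. A common way to reach a squared inverse is to differentiate a limiting Stieltjes transform, as in \citet{dobriban2018}.

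\medskip
\noindent{\bf Leave-one-out methods.}
Deleting a row and applying the Sherman--Morrison formula is classical; see \citet{silverstein1995}. The plan of deleting first an observation and then a predictor comes from the work on robust regression of \citet{ebbly2013} and \citet{elkaroui2013b}. We follow that plan, which becomes very short for the present problem. The net argument in Lemma~\ref{lem:gauss} is also standard \citep{litvak2005,vershynin2018}.

\medskip
\noindent{\bf Other related works.}
Exact asymptotics for weighted regression on heterogeneous samples also appear in \citet{jain2024}, for surrogate data, and in \citet{arpino2026}, for change points.

\section{Main results}\label{sec:main}

\subsection{Intuition: a weighted regression with erased responses}

Let $\Pi$ be the $n\times n$ matrix that replaces each coordinate by the mean over its bag. It is an orthogonal projection of rank $m$. Choose an orthogonal matrix $O$, depending only on the bags, such that $O\Pi O^\top=P:=\diag(I_m,0)$. Put $Q=I-P$ and
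\[
E=P+\rho Q=\diag(\lambda_1,\dots,\lambda_n),\qquad Z=\frac{OX}{\sqrt d},\qquad G=Z^\top EZ,\qquad M=G^{-1}Z^\top E .
\]
Thus $M$ maps a response vector to its least squares coefficients for the design $Z$ and the weights $\lambda_i$. Write $z_i\in\R^d$ for the rows of $Z$. The $i$-th column of $M$ is $\mu_i=\lambda_iG^{-1}z_i$, the influence of the $i$-th response. The number $z_i^\top\mu_i$ is its leverage.

\begin{lemma}\label{lem:wls}
Suppose that $G$ is invertible, and let $T=MQZ$. Then $\hth=MPOy/\sqrt d$, and
\[
\Bias(\hth)=\|T\theta_0\|^2,\qquad \Var(\hth)=\frac{\sigma^2}{d}\sum_{i\le m}\|\mu_i\|^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:wls}. In the rotated coordinates, aggregation keeps $m$ responses and sets the others to zero. The variance is a sum of squared influences. The bias has two parts. Along $\theta_0$, the estimate shrinks by the share of the total leverage that falls on the erased responses. In the directions orthogonal to $\theta_0$, the signal left unfitted acts as independent noise, so it contributes another sum of squared influences. It will therefore be enough to compute $z_i^\top\mu_i$ and $\|\mu_i\|^2$.

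\subsection{Linear models: the limiting bias and variance}

\begin{assumption}\label{ass:asymp}
As $d\to\infty$, the parameters $k,\rho,\sigma$ are fixed, $n/d\to\psi\in(1,\infty)$ and $\|\theta_0\|\to1$.
\end{assumption}

\begin{assumption}\label{ass:bags}
The bags partition $\{1,\dots,n\}$ into sets of size $k$ and are independent of $(X,y)$.
\end{assumption}

When $\rho=0$, the minimizer is unique only if $m\ge d$, which forces $\psi\ge k$, as \citet[Section 3.1]{javanmard2024} note. For $\rho=0$ we therefore take $\psi>k$ below. At the boundary $\psi=k$ the variance diverges, and we treat this case at the end of Appendix~\ref{app:var}.

\begin{thm}[\citealp{javanmard2024}]\label{thm:main}
Under Assumptions~\ref{ass:asymp} and~\ref{ass:bags}, the following hold.
\begin{itemize}
\item {\bf Bias:} If $k=1$ or $\rho=0$, the bias is zero. Otherwise the equation
\begin{equation}\label{eq:alpha}
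\rho+\frac{\psi}{k(1-\alpha)}-1=\frac{\psi}{k\alpha}\rho(k-1)
\end{equation}
has a unique nonnegative solution $\alpha_*$, and
\begin{equation}\label{eq:bias}
\Bias(\hth)\pto\alpha_*^2+\frac{\alpha_*^2}{\frac{(k-1)\psi}{k^2(1-\alpha_*)^2}-\big(\frac{\alpha_*}{1-\alpha_*}\big)^2\frac1k-\frac{k-1}{k}}\,.
\end{equation}
\item {\bf Variance:} The system
\begin{equation}\label{eq:uv}
\frac{\psi}{1+u}+\frac{\rho\psi(k-1)}{\rho+u}=k,\qquad
\frac{\psi(1+v)}{(1+u)^2}+\frac{\rho^2\psi(k-1)}{(\rho+u)^2}=k
\end{equation}
has a unique solution $(v_*,u_*)$ with $u_*>0$, and $\Var(\hth)\pto\sigma^2/v_*$.
\end{itemize}
\end{thm}

The first equation in \eqref{eq:uv} can also have a negative root. The original statement leaves the choice implicit, and its proof uses the positive root.

\section{Discussion}\label{sec:disc}

\subsection{Comparison with earlier proofs}

The original proof writes the bias and the variance in terms of two min-max problems. It replaces each by an auxiliary problem through the CGMT, reduces these to saddle point problems in four and three scalar variables, and solves the stationarity conditions. That method also requires passing from the convergence of optimal values to the convergence of optimizers. The spectral route requires a limit theorem for eigenvalue distributions and then derivatives of the limit.

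Here these steps are replaced by the identity
\begin{equation}\label{eq:sum}
\sum_{i=1}^n\lambda_i\,z_i^\top G^{-j}z_i=\tr G^{1-j},\qquad j=1,2,
\end{equation}
which holds because $G=\sum_i\lambda_iz_iz_i^\top$. The case $j=1$ gives the first equation in \eqref{eq:uv}. The case $j=2$ is linear in the one remaining unknown, and gives the squared influences. The bias then needs no further fixed point analysis. Unlike \citet{yang2025}, we do not pursue convergence rates, which are not part of the theorem.

\subsection{Role of the constants}

The leverages of the retained and the erased responses tend to $1/(1+u_*)$ and $\rho/(\rho+u_*)$, respectively. The first equation in \eqref{eq:uv} says that the leverages add up to $d$. The constant $\alpha_*$ is the fraction of this total that belongs to the erased responses, and \eqref{eq:alpha} is the same equation written in terms of that fraction. For the instance-level loss, $\rho=1$, all leverages tend to $1/\psi$, and so $\alpha_*=1-1/k$.

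\section{Conclusion}

The limiting risk of the interpolating estimator follows from the leverages and influences of a weighted least squares fit. Deleting one row gives these quantities, and with them the variance. Deleting one column expresses the bias through the same quantities.

\appendix

\section{Proof of Lemma~\ref{lem:wls}}\label{app:wls}

We have $n\Lbag=\|\Pi(y-X\theta)\|^2$ and, by Pythagoras, $n\Lins=\|\Pi y-X\theta\|^2=n\Lbag+\|(I-\Pi)X\theta\|^2$. Hence
\[
n\Lint(\theta)=\|\Pi(y-X\theta)\|^2+\rho\|(I-\Pi)X\theta\|^2=\|E^{1/2}(POy-\sqrt d\,Z\theta)\|^2 .
\]
The minimizer is $MPOy/\sqrt d$. Since $MZ=I$, it equals $\theta_0-T\theta_0+MPOw/\sqrt d$. Both formulas follow, because given $X$ and the bags, $Ow$ has mean zero and covariance $\sigma^2I$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Assumption~\ref{ass:bags}, the entries of $Z$ are i.i.d.\ $N(0,1/d)$. Let $a=\psi/k$ and $b=\psi(k-1)/k$ be the limits of $m/d$ and $(n-m)/d$. The first equation in \eqref{eq:uv} is
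\[
f(u):=\frac{a}{1+u}+\frac{b\rho}{\rho+u}=1 .
\]
On $(0,\infty)$, $f$ decreases strictly and continuously to $0$, starting from $\psi>1$ if $\rho>0$ and from $\psi/k>1$ if $\rho=0$. So there is a unique positive root $u_*$. Put $h_i=\lambda_i/(\lambda_i+u_*)$, which equals $p:=1/(1+u_*)$ for $i\le m$ and $q:=\rho/(\rho+u_*)$ for $i>m$. The system \eqref{eq:uv} becomes
\begin{equation}\label{eq:const}
ap+bq=1,\qquad v_*=\frac{\Delta}{ap^2},\qquad\text{where}\quad \Delta:=1-ap^2-bq^2=ap(1-p)+bq(1-q)>0 .
\end{equation}

We use two lemmas, proved in Appendix~\ref{app:lemmas}. The norm of a matrix is its operator norm. In a formula indexed by $i$, the term $o_P(1)$ is uniform: its largest absolute value over $i\le n$ tends to zero in probability.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] Let $W\in\R^{N\times d}$ have i.i.d.\ $N(0,1/d)$ entries, where $N/d$ has a limit in $(1,\infty)$. There are constants $K,c>0$ such that, for large $d$, we have $K^{-1}I\preceq W^\top W\preceq KI$ with probability at least $1-e^{-cd}$.
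\item[(b)] Let $g\sim N(0,I_N/d)$ be independent of a random $N\times N$ matrix $C$. For all $K,\varepsilon>0$,
\[
\P\Big(\big|g^\top Cg-\tfrac1d\tr C\big|>\varepsilon,\ \|C\|\le K\Big)\le\frac{60K^4N^2}{\varepsilon^4d^4}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:key}
With probability tending to one, $\|Z\|$ and $\|M\|$ are bounded by a constant. Moreover,
\[
z_i^\top\mu_i=h_i+o_P(1),\qquad \|\mu_i\|^2=\frac{h_i^2}{\Delta}+o_P(1).
\]
\end{lemma}

\subsection{Computing the bias}

If $k=1$ or $\rho=0$, then $EQ=0$, so $T=0$ and the bias vanishes. Suppose now that $k>1$ and $\rho>0$. Set $\alpha_*=bq\in(0,1)$, so that $1-\alpha_*=ap$. Substituting $p=(1-\alpha_*)/a$ and $q=\alpha_*/b$ into $1/p-1=u_*=\rho(1/q-1)$ gives \eqref{eq:alpha}. There is no other nonnegative solution: on $(0,1)$ the left side of \eqref{eq:alpha} increases and the right side decreases, and on $(1,\infty)$ they have opposite signs.

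For a fixed orthogonal matrix $V$, replacing $Z$ by $ZV$ preserves its law and changes $T$ to $V^\top TV$. So $\|T\theta_0\|^2$ has the same law as $\|\theta_0\|^2\|Te_1\|^2$, where $e_1$ is the first coordinate vector. Write $Te_1=(\hat\alpha,\gamma)\in\R\times\R^{d-1}$. We must find the limit of $\hat\alpha^2+\|\gamma\|^2$.

\medskip
\noindent{\bf The first coordinate.}
By the same invariance, $\hat\alpha=e_1^\top Te_1$ has the law of $g^\top Tg/\|g\|^2$, where $g\sim N(0,I_d/d)$ is independent of $Z$. We have $\|g\|^2\pto1$ and $\|T\|\le\|M\|\|Z\|$. Lemmas~\ref{lem:gauss}(b) and~\ref{lem:key} give
\[
g^\top Tg=\frac1d\tr T+o_P(1)=\frac1d\sum_{i>m}z_i^\top\mu_i+o_P(1)\pto bq .
\]
Thus $\hat\alpha\pto\alpha_*$.

\medskip
\noindent{\bf The other coordinates.}
Split off the first column, $Z=[\,x\ \ \tilde Z\,]$, and let $\tilde M=(\tilde Z^\top E\tilde Z)^{-1}\tilde Z^\top E$, with columns $\tilde\mu_i$. This matrix is independent of $x$. Lemma~\ref{lem:key} holds for it too, by applying the lemma in dimension $d-1$ to $\sqrt{d/(d-1)}\,\tilde Z$.

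The vector $Te_1=MQx$ solves the normal equations $Z^\top E(\hat\alpha x+\tilde Z\gamma-Qx)=0$. The last $d-1$ of them give
\[
\gamma=\tilde M(Q-\hat\alpha I)x=\tilde M(Q-\alpha_*I)x+(\alpha_*-\hat\alpha)\tilde Mx .
\]
The last term tends to zero in norm, in probability, since $\|\tilde M\|$ and $\|x\|$ are bounded in probability. Apply Lemma~\ref{lem:gauss}(b) to $x$ and $C=(Q-\alpha_*I)\tilde M^\top\tilde M(Q-\alpha_*I)$, and then Lemma~\ref{lem:key}:
\[
\|\gamma\|^2=\frac{\alpha_*^2}{d}\sum_{i\le m}\|\tilde\mu_i\|^2+\frac{(1-\alpha_*)^2}{d}\sum_{i>m}\|\tilde\mu_i\|^2+o_P(1)
\pto\frac{\alpha_*^2ap^2+(1-\alpha_*)^2bq^2}{\Delta}.
\]
Since $p=(1-\alpha_*)/a$, $q=\alpha_*/b$ and $a+b=\psi$, this limit equals
\[
\frac{\alpha_*^2(1-\alpha_*)^2\,\frac{\psi}{ab}}{1-\frac{(1-\alpha_*)^2}{a}-\frac{\alpha_*^2}{b}}
=\frac{\alpha_*^2}{\frac{ab}{\psi(1-\alpha_*)^2}-\frac b\psi-\frac a\psi\big(\frac{\alpha_*}{1-\alpha_*}\big)^2}.
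\]
Inserting $a=\psi/k$ and $b=\psi(k-1)/k$ gives the second term in \eqref{eq:bias}. This proves \eqref{eq:bias}.

\subsection{Computing the variance}\label{app:var}

By Lemma~\ref{lem:wls}, Lemma~\ref{lem:key} and \eqref{eq:const},
\[
\Var(\hth)=\frac{\sigma^2}{d}\sum_{i\le m}\|\mu_i\|^2\pto\frac{\sigma^2ap^2}{\Delta}=\frac{\sigma^2}{v_*}.
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\medskip
\noindent{\bf The boundary case.}
For $\rho=0$, \eqref{eq:const} gives $v_*=\psi/k-1$. If $\psi=k$, $m\ge d$ and $\sigma>0$, the theorem remains true with $\sigma^2/0=\infty$. Indeed, $T=0$ as before, and $\Var(\hth)=\frac{\sigma^2}{d}\tr(\sum_{i\le m}z_iz_i^\top)^{-1}$. Adding $\lceil\varepsilon d\rceil$ independent rows to this sum can only lower the trace of its inverse. The resulting expression tends to $\sigma^2/\varepsilon$, by the case $k=1$, $\psi=1+\varepsilon$. As $\varepsilon>0$ is arbitrary, $\Var(\hth)\pto\infty$.

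\section{Proof of the intermediate lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:gauss}}

(a) We may rescale the entries to have variance $1/N$. For a unit vector $v$, we then have $N\|Wv\|^2\sim\chi^2_N$, and Chernoff's bound gives
\[
\P(\|Wv\|\ge3)\le(3e^{-4})^N,\qquad \P(\|Wv\|\le r)\le(2r)^N\quad(0<r<1).
\]
By comparing volumes, the unit sphere has a $\delta$-net of at most $(1+2/\delta)^d$ points. The norm $\|W\|$ is at most twice the maximum of $\|Wv\|$ on a $\frac12$-net. Hence $\|W\|\le6$, except with probability at most $5^d(3e^{-4})^N$. For $\delta<1/7$, we have $\|Wv\|>7\delta$ throughout a $\delta$-net, except with probability at most $(3/\delta)^d(14\delta)^N$. Since $\lim N/d>1$, both probabilities are exponentially small for a small fixed $\delta$. Outside these two events, $\delta\le\|Wv\|\le6$ for every unit vector $v$.

\medskip
(b) Condition on $C$ with $\|C\|\le K$, and diagonalize its symmetric part. Then $g^\top Cg-\frac1d\tr C=\frac1d\sum_{l\le N}c_l(\xi_l^2-1)$, where $|c_l|\le K$ and the $\xi_l$ are independent standard normals. The centered variable $\xi_l^2-1$ has second moment $2$ and fourth moment $60$. So the fourth moment of the difference is at most $K^4(60N+12N(N-1))/d^4\le60K^4N^2/d^4$. Apply Markov's inequality. \qed

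\subsection{Proof of Lemma~\ref{lem:key}}

Let $G_i=G-\lambda_iz_iz_i^\top$, which is independent of $z_i$. If $\rho>0$, then $G_i\succeq\rho\sum_{l\ne i}z_lz_l^\top$. If $\rho=0$, then $G_i$ is a sum of at least $m-1$ of the matrices $z_lz_l^\top$, and $m/d\to\psi/k>1$. By Lemma~\ref{lem:gauss}(a) and a union bound, there is thus a constant $K$ such that, with probability tending to one,
\begin{equation}\label{eq:good}
K^{-1}I\preceq G_i\preceq G\preceq Z^\top Z\preceq KI\qquad\text{for all } i .
\end{equation}
On this event $\|Z\|$ and $\|M\|$ are bounded, and $t_j:=\frac1d\tr G^{-j}$ lies in $[K^{-j},K^j]$.

Let $j\in\{1,2\}$. On the event \eqref{eq:good}, the matrix $G_i^{-j}-G^{-j}$ has rank at most $j$ and norm at most $2K^j$, so its trace is bounded. Apply Lemma~\ref{lem:gauss}(b) to $z_i$ and $G_i^{-j}$. The exceptional probability is $O(d^{-2})$, so a union bound over $i$ gives $z_i^\top G_i^{-j}z_i=t_j+o_P(1)$. The Sherman--Morrison formula $G^{-1}z_i=G_i^{-1}z_i/(1+\lambda_iz_i^\top G_i^{-1}z_i)$ turns this into
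\begin{equation}\label{eq:loo}
z_i^\top G^{-j}z_i=\frac{t_j}{(1+\lambda_it_1)^j}+o_P(1),\qquad j=1,2 .
\end{equation}
Insert \eqref{eq:loo} into the identity \eqref{eq:sum} and divide by $d$. The two values of $j$ give
\[
1=\frac1d\sum_{i=1}^n\frac{\lambda_it_1}{1+\lambda_it_1}+o_P(1),\qquad
t_1=\frac{t_2}{d}\sum_{i=1}^n\frac{\lambda_i}{(1+\lambda_it_1)^2}+o_P(1).
\]
The first relation says that $f(1/t_1)\pto1$. As $f$ is strictly decreasing, $1/t_1\pto u_*$, and so
\[
\frac{\lambda_it_1}{1+\lambda_it_1}=h_i+o_P(1).
\]
The second relation, multiplied by $t_1/t_2$, now reads
\[
\frac{t_1^2}{t_2}=\frac1d\sum_{i=1}^nh_i(1-h_i)+o_P(1)\pto\Delta .
\]
Returning to \eqref{eq:loo}, we obtain
\[
z_i^\top\mu_i=\lambda_iz_i^\top G^{-1}z_i=h_i+o_P(1),\qquad
\|\mu_i\|^2=\lambda_i^2z_i^\top G^{-2}z_i=\frac{t_2}{t_1^2}\,h_i^2+o_P(1)=\frac{h_i^2}{\Delta}+o_P(1),
\]
as claimed. \qed

\end{document}
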